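# Robust NP-Hardness of Dynamics-Constrained Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a dynamics-constrained optimization problem with a fixed, smooth, low-dimensional model can be solved globally in time polynomial in the horizon $n$. The question is suggested by the proximal ADMM of Li and Yuan, which is guaranteed only to approach KKT points but appears to find the global minimum in a chaotic data assimilation experiment. We show that the answer is negative for an open set of models. In every dimension $d\ge2$ we give an explicit map such that, for every map $C^3$-close to it on a compact set, the least-squares 4DVar problem is NP-hard to approximate within $n^{1-\beta}$, for any $\beta>0$. The open set contains polynomial maps. For $d=4$ it contains all sufficiently fine Runge–Kutta discretizations of a periodically forced ODE. Dimension two is optimal, since piecewise monotone interval maps admit a fully polynomial approximation scheme.

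## 1 Introduction

Discretizing a variational problem constrained by an evolution equation leads to

$$\min_{v}\ \sum_{i=0}^n f_i(v_i)\qquad\text{s.t.}\quad v_{j+1}=\varphi(v_j),\quad j=0,\dots,n-1,\tag{1.1}$$

where $v_i\in\mathbb R^d$. The main example is strong-constraint 4D variational data assimilation (4DVar) [2], in which observations $\hat v_i$ are given and

$$f_i(v_i)=\tfrac12\|v_i-\hat v_i\|^2.\tag{1.2}$$

We write $\mathrm{OPT}$ for the optimal value.

Li and Yuan [1] apply a proximal ADMM to (1.1). Each iteration takes proximal steps in $v_0,\dots,v_n$ on

$$L_\rho(v,\lambda)=\sum_{i=0}^n f_i(v_i)+\sum_{j=0}^{n-1}\Big(\langle\lambda_j,v_{j+1}-\varphi(v_j)\rangle+\frac{\rho_j}{2}\|v_{j+1}-\varphi(v_j)\|^2\Big)$$

and then updates $\lambda$. They prove that accumulation points are KKT points when the parameters are chosen suitably. For the Lorenz system, their method recovers the true trajectory where adjoint methods fail. They count finding the global minimum among its advantages.

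This raises a question about the problem itself. *Fix a smooth model $\varphi$ in low dimension, so that the only input is the data. Can ADMM, or any other method, be guaranteed to reach the global minimum in time polynomial in $n$?*

There are reasons to expect a positive answer. Problem (1.1) has only $d$ degrees of freedom and no control variables. Moreover, $L_\rho(\cdot,\lambda)$ couples only consecutive states, so dynamic programming minimizes it globally on a box, to a given tolerance, in time polynomial in $n$, $\max_j\rho_j$ and $\|\lambda\|$. One might therefore expect any hard model to be finely tuned, and its hardness to disappear under a small model error or a change of time step. We prove otherwise.

### 1.1 Related work

**Global state estimation.** Berliner [3] showed how irregular the likelihood of a chaotic orbit can be. Besides [1], sequence-space methods that address this difficulty include [4, 5]. Paulin et al. [6] give guarantees for a fixed window with small noise or frequent observations. Viterbi-type estimators for piecewise linear interval maps appear in [7]. These works do not determine the complexity in $n$ for a general smooth model.

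**Computation in dynamical systems.** Moore [8] embedded Turing machines in smooth planar maps, and many control problems are known to be hard [9]. Moore's embedding relies on exact affine pieces. Simulations that tolerate perturbation exist on unbounded domains [10], whereas on compact domains noise tends to restore tractability [11]. Cotler and Rezchikov [12] show that Axiom A systems are not Turing-universal in their robust sense, and conjecture the same for generic systems. Everett [13] asks which systems give rise to hard decision problems. To our knowledge, no open set of maps on a compact domain was known to have an NP-hard finite-horizon estimation problem.

**Shadowing and partial hyperbolicity.** Shadowing can fail when the number of expanding directions varies along orbits [14], and it fails on open sets of maps [15]. Our examples have such a varying number. We borrow three ideas from dynamics. Perturbed skew products are again Hölder skew products [16, 17]. Orbits can be steered robustly through an expanding region, as in blenders [18]. Images of monotonicity intervals have few distinct endpoints [19]. We prove the versions that we need.

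### 1.2 Contributions

Our main result, Theorem 3.7, concerns a neighborhood of the annulus map

$$(x,y)\mapsto\big(Kx \bmod 2\pi,\ \tfrac12\tanh(2\kappa y)+\cos x\big),\tag{1.3}$$

for example with $\kappa=2$ and $K=256$. For **every** model in this neighborhood, problem (1.1)–(1.2) is NP-hard to approximate within $n^{1-\beta}$. The full state is observed at every step, with equal weights.

The difficulty is that a perturbation destroys every algebraic identity that a reduction could use. We instead do the arithmetic inside an exponentially small cluster of states, where any smooth map is almost affine. A transversal self-intersection of an unstable curve supplies a binary choice. We show that this choice can be tuned, to exponential precision, to add a prescribed number.

Two algorithms delimit the result. Problem (1.1) has a fully polynomial approximation scheme for every computable piecewise monotone Lipschitz interval map. It also has one for (1.3) when $\kappa\le1$, although that map is still chaotic. In contrast, each rational $\kappa>1$ gives a hard problem for all large $K$.

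### 1.3 Organization

Section 2 gives the assumptions and a normal form. Section 3 proves the hardness theorem and discusses its consequences. Section 4 presents the tractable cases, and Section 5 concludes.

## 2 Preliminaries

Algorithms may query $\varphi$ at a rational point to any number of bits. We call a number or function *computable* if $p$ bits of it can be obtained in time polynomial in $p$ and the input size. If $\varphi$ is computable without queries, as is a polynomial with rational coefficients, our reduction is an ordinary polynomial-time reduction.

We use three elementary facts. Composing $k$ uniformly Lipschitz maps loses $O(k)$ bits. A Lipschitz derivative of a computable function is computable by difference quotients. If a computable Hölder function changes sign, bisection finds a point where its modulus is at most $2^{-p}$.

Fix a rational $\kappa>0$ and an integer $K\ge2$, and put

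$$\psi(y)=\tfrac12\tanh(2\kappa y),\qquad \phi_0(x,y)=(Kx,\ \psi(y)+\cos x),\qquad \nu=2\kappa.$$

Then $|\psi|<1/2$ and $0<\psi'\le\kappa$. Since $\cosh^2u\ge2u$, we also have $\psi'(y)\le1/(4y)$ for $y>0$. Let $B=[-1,1]^{d-2}$ and

$$h(x,y,w)=\big((1+\tfrac y{10})\cos x,\ (1+\tfrac y{10})\sin x,\ w\big),\qquad Q_a=h(\mathbb R\times[-a,a]\times B).$$

The reference model on $Q_4$ is $\varphi_0(h(x,y,w))=h(\phi_0(x,y),0)$.

**Assumption 2.1.** We have $\kappa>1$, $K\ge\max\{200,\nu^4\}$ and $\psi'(5/K)>1$.

This holds for $(\kappa,K)=(2,256)$, and for any $\kappa>1$ once $K$ is large.

**Assumption 2.2.** The map $\varphi:\mathbb R^d\to\mathbb R^d$ is $C^3$ and $\|\varphi-\varphi_0\|_{C^3(Q_4)}<\varepsilon$, where $\varepsilon=\varepsilon(\kappa,K,d)>0$ is sufficiently small.

Both assumptions are in force until Section 4. Positive constants $c,C$ depend only on $\kappa,K,d$ and may change from line to line. The integer $N$ is a large parameter. The symbol $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$ and $N\to\infty$, uniformly in all other variables. Let $I=[-2,2]$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

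**Proposition 2.3.** *There is an injective map $\chi=h+o(1)$ on $\mathbb T\times I\times B$, whose image contains $Q_{1.9}$, such that $\varphi\circ\chi=\chi\circ F$ with*

$$F(t,y,w)=(Kt,\ g_t(y),\ q(t,y,w)).$$

*Moreover, the following hold.*

*(a) $g_t(y)=\psi(y)+\cos t+o(1)$, $g_t'=\psi'+o(1)$ and $q=o(1)$. The map $q$ is $\frac12$-Lipschitz in $w$.*

*(b) The maps $\chi,g,g',q$ are computable and $C$-Lipschitz in $(y,w)$. In $t$, the maps $\chi,g,q$ are $\frac12$-Hölder and $g'$ is $\frac14$-Hölder, with constant $C$. The coordinate $y$ is a $C$-Lipschitz function of the point $\chi(t,y,w)$.*

*(c) Put $A_s=g_{s/K}\circ g_{s/K^2}\circ\cdots\circ g_{s/K^N}$. For $r\in I$ and $3\le s<s'\le3.3$,*

$$A_{\pm s}(r)-A_{\pm s'}(r)\ge c(s'-s)^2.$$

*Proof.* **Step 1: separating $w$.** This step is void if $d=2$. Lift $\varphi$ to the coordinates $(z,w)$, where $z=(x,y)$. Then $D\varphi=\operatorname{diag}(D\phi_0,0)+O(\varepsilon)$, and $D\phi_0$ is uniformly invertible. Hence the cone $\|\dot w\|\le\|\dot z\|$ is invariant, and within it one step multiplies $\|\dot z\|$ by at least $c$. The same holds for differences of $o(1)$-close points.

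Let $S_k(z)=\varphi^k(z,0)$, and let $P_k$ be its $z$-component. Then $P_k$ is a local diffeomorphism with $\|(DP_k)^{-1}\|\le C^k$. The derivatives of $\varphi^k$ up to order three are also bounded by $C^k$.

For $u=(z,w)$ with $|y|\le3$, we construct $p_k(u)$ such that $S_k(p_k(u))$ and $\varphi^k(u)$ differ only in $w$, by a distance $\eta_k$. Start with $p_0(u)=z$. The images of these two points differ by at most $C\varepsilon\eta_k$. Lift the segment between the $z$-components of the images through $P_{k+1}$, starting at $p_k(u)$, and call the endpoint $p_{k+1}(u)$. The cone property gives

$$\eta_{k+1}\le2C\varepsilon\eta_k,\qquad \|p_{k+1}-p_k\|_{C^0}\le(C\varepsilon)^{k+1}.$$

In particular, all lifts stay in $|y|<4$.

Each $p_k$ is continuous. Implicit differentiation bounds its derivatives up to order three by $C^{k+1}$. The interpolation inequality $\|f\|_{C^2}\le C\|f\|_{C^0}^{1/3}\|f\|_{C^3}^{2/3}$ then shows that $p_k\to p$ in $C^2$, with $p(z,w)=z+o(1)$ in $C^2$. Also,

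$$\|\varphi^k(u)-S_k(p(u))\|\le C(C\varepsilon)^k.$$

Set $\phi(z)=p(\varphi(z,0))$. The orbits of $(p(\varphi(u)),0)$ and $(\phi(p(u)),0)$ remain $o(1)$-close and approach each other at the rate $(C\varepsilon)^k$. By the cone property they coincide. Thus, in the $C^2$ coordinates $(p(u),w)$, the first component of $\varphi$ is $\phi$, and the second is $o(1)$ in $C^1$. Moreover $\|\phi-\phi_0\|_{C^2}\le\varepsilon'$ for some $\varepsilon'=o(1)$.

Newton's method computes $p_{k+1}(u)$ from $p_k(u)$, since the initial error $(C\varepsilon)^{k+1}$ is below the convergence radius $C^{-k-1}$. A fixed-point iteration inverts the coordinate change. From now on $(x,y)$ denotes the new coordinates, and $\phi=(\phi_1,\phi_2)$.

**Step 2: straightening $x$.** Let $X\in C^2(I)$ with $|X'|\le\varepsilon'$. The function $x\mapsto\phi_1(x,y)-X(\phi_2(x,y))$ has slope in $[K-1,K+1]$. Denote its zero by $\mathcal TX(y)$. Implicit differentiation gives

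$$|(\mathcal TX)'|\le\varepsilon',\qquad \|(\mathcal TX)''\|_\infty\le C+\frac{\nu^2}{K-1}\|X''\|_\infty,$$

and $\nu^2<K-1$. Each value of $\mathcal TX-\mathcal T\tilde X$ is a value of $X-\tilde X$ divided by a number in $[K-1,K+1]$.

Therefore $X_t=\lim_k\mathcal T^k(K^kt)$ exists, where $K^kt$ is viewed as a constant function. It satisfies $X_t=t+o(1)$ and $X_{t+2\pi}=X_t+2\pi$. Its derivative is bounded by $\varepsilon'$ and is $C$-Lipschitz. The map $\phi$ sends the curve $x=X_t(y)$ into the curve $x=X_{Kt}(y)$.

For $0<t'-t\le1$, choose $k$ with $1\le K^k(t'-t)<K$ and pull back $k$ times. This gives

$$c(t'-t)^2\le X_{t'}-X_t\le C(t'-t)^{1/2}.\tag{2.1}$$

So $t$ can replace $x$ as a coordinate, and $g_t(y)=\phi_2(X_t(y),y)$. By interpolation, $X_t'$ is $\frac14$-Hölder in $t$.

Each step of $\phi$ multiplies the signed distance $x-X_t(y)$ by at least $K-1$. Comparing the abscissa of $\phi^k(x,y)$ with $K^kt$ therefore computes $X_t(y)$ by bisection. This proves (a) and (b).

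**Step 3: transversality.** The images of the line $y=r$ under $\phi$ are graphs over $x$. Along an orbit, their slopes obey

$$\sigma_0=0,\qquad\sigma_{i+1}=\big(\psi'(y_i)\sigma_i-\sin x_i\big)/K+o(1),$$

so $|\sigma_i|\le2/K$. The $N$-th image meets the curve $x=X_s(y)$ once, at the ordinate $A_s(r)$.

Let $3\le|s|\le3.3$. The orbit ending at that point has $x_i=sK^{i-N}+o(1)$. It also has $y_i\ge0.4$, and hence $\psi'(y_i)\le5/8$, for $i\ge1$. The recursion gives first $|\sigma_{N-1}|\le2K^{-2}$ and then $\operatorname{sign}(s)\,\sigma_N\le-K^{-2}$. By (2.1) and $|X_s'|\le\varepsilon'$, the abscissa increases by at least $c(s'-s)^2$ when $s$ increases to $s'$. This proves (c). ∎

We have $c\le g_t'\le\nu$ and $|g_t|\le1.55$ on $I$. If $|t|\le4/K$, then $g_t$ maps $I$ into $[0.4,1.55]$, where $g_t'\le0.7$. Consequently, for $|s|\le4$,

$$e^{-CN}\le A_s'\le C\,0.7^N,\qquad \log A_s'\text{ is }C\text{-Lipschitz on }I.\tag{2.2}$$

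We call $t$ the *angle* and $y$ the *ordinate* of a state.

## 3 Complexity analysis

### 3.1 Main results

We reduce from Subset Sum, which is NP-complete [20]. Given positive integers $a_0,a_1,\dots,a_m$, it asks whether some subset of $a_1,\dots,a_m$ has sum $a_0$.

The observations will consist of blocks. In a typical block, exactly two sequences of angles fit the data well, and choosing between them shifts the ordinate by a prescribed tiny amount. The accumulated shift is finally magnified and compared with the target.

The first lemma bounds the effect of late changes in the angle.

**Lemma 3.1.** *Consider two orbits of $F$ with the same initial $(y,w)$. Suppose their angles differ by at most $\eta K^{i-L}$ at each time $i\le L$, where $\eta\le7$. Then their distance at time $i$ is at most $C(\eta K^{i-L})^{1/2}$. Their products $\prod_{i<L}g'_{t_i}(y_i)$ agree up to a factor $C$. Their ordinates at time $L$ differ by at most $\eta/(K-\nu)+o(1)$.*

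*Proof.* By Proposition 2.3,

$$|y_{i+1}-\tilde y_{i+1}|\le\nu|y_i-\tilde y_i|+\min\big\{C(\eta K^{i-L})^{1/2},\ \eta K^{i-L}+o(1)\big\}.$$

Since $\nu<\sqrt K$, the first entry of the minimum gives the distance bound for $y$. The bound for $w$ follows by contraction. The differences of $\log g'$ then have a bounded sum. The last claim follows from the second entry and dominated convergence, because $\sum_{l\ge1}\nu^{l-1}K^{-l}=1/(K-\nu)$. ∎

Next we show that an expansion by $Z$ costs a change of only $O(Z^{-4})$ in the angle.

**Lemma 3.2.** *Given $\tau_0\in\mathbb R$, $y\in I$ and $Z\ge\nu^2$, one can compute an integer $L\in[c\log Z,C\log Z]$ and $\tau\in2\pi K^{-L}\mathbb Z$ with $|\tau-\tau_0|\le CZ^{-4}$ and the following property. The maps $H_i=g_{K^{i-1}\tau}\circ\cdots\circ g_\tau$ satisfy $H_L'(y)\ge Z$, and $H_i'(y)\le CZ$ for all $i\le L$. If $LZ|\zeta|\le c$ and $y+\zeta\in I$, then*

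$$H_i(y+\zeta)=H_i(y)+H_i'(y)\,\zeta\,\big(1+O(LZ|\zeta|)\big),\qquad i\le L.\tag{3.1}$$

*Proof.* Choose $k\ge1$ with $Z/\nu^2\le\nu^k\le Z$, and put $s_{k-1}=\tau_0$. For $l\ge k$, let $s$ range over the interval of radius $\pi K^{1-l}$ about $s_{l-1}$. Then $K^{l-1}s$ covers a full period. The $l$-th ordinate of the orbit of $(s,y)$ is

$$y_l=\psi(y_{l-1})+\cos(K^{l-1}s)+o(1),$$

so it takes both signs. Bisection yields $s_l$ for which $|y_l|\le1/K$.

For $L\ge k$, round $s_L$ to a nearest point $\tau_L\in2\pi K^{-L}\mathbb Z$. Then $|\tau_L-s_l|\le3.2K^{-l}$ for $k-1\le l\le L$. In particular $|\tau_L-\tau_0|\le CZ^{-4}$, because $K\ge\nu^4$. By Lemma 3.1, the orbit of $(\tau_L,y)$ satisfies

$$|y_l|\le\frac1K+\frac{3.2}{K-\nu}+o(1)\le\frac5K,\qquad k\le l\le L.$$

At these ordinates $g'\ge1+c$, by Assumption 2.1.

Let $Z_L$ be the value of $H_L'(y)$ for $\tau=\tau_L$. Then $Z_k\le Z$ and $Z_L\ge c^k(1+c)^{L-k}$. Lemma 3.1 gives $Z_{L+1}\le CZ_L$, since $|\tau_{L+1}-\tau_L|\le6.4K^{-L}$. Increasing $L$ one step at a time, we find $L\le C\log Z$ with $Z\le Z_L\le CZ$. The derivatives $H_i'(y)$ are at most $\nu^k$ up to time $k$ and increase afterwards, so all are at most $CZ$.

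Finally, (3.1) follows by induction on $i$. The two orbits are $O(Z|\zeta|)$ apart and $\log g_t'$ is Lipschitz, so each step adds a relative error $O(Z|\zeta|)$. ∎

A *gate* is a pair $(\tau,L)$ with $|\tau-\pi|\le0.1$ and $K^L\tau\in2\pi\mathbb Z$. Its two *branches* are the angle sequences

$$t_{b,i}=K^{i-N}(\tau-2\pi b),\qquad 0\le i\le N+L,\quad b\in\{0,1\}.$$

They start within $4K^{-N}$ of $0$, coincide in $\mathbb T$ from time $N$ on, and end at $0$. Branch $b$ acts on the ordinate by the increasing map $G_b=H_L\circ A_{\tau-2\pi b}$.

The next lemma is the key step. The ratio $\theta$ in it depends on the model and cannot be prescribed, but it is the same for all gates.

**Lemma 3.3.** *There is a constant $c_0>0$ such that the following holds with $\delta=e^{-c_0N}$. One can compute a rational $\theta\in[1/C,C]$, depending only on $\varphi$ and $N$. Given a center $|r|\le1.6$, an offset $|\omega|\le1$ and a gain $1\le\Gamma\le\delta^{-3/2}$, one can then compute a gate with $\tau=\pi+o(1)$ and $cN\le L\le CN$, and a number $\mu\in[\Gamma,C\Gamma]$, such that*

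$$G_b(r+\xi)=G_0(r)+\mu\Big(\theta^b\xi+b\omega+O\big(N\Gamma(|\xi|+|\omega|)^2+\delta^2\big)\Big)\tag{3.2}$$

*whenever $\Gamma(|\xi|+|\omega|)\le N^{-2}$. In that case, along either branch, the ordinates starting from $r$ and $r+\xi$ always differ by at most $C\Gamma(|\xi|+|\omega|+\delta^2)$. From time $N$ on, the same bound holds between the two branches.*

*Proof.* For $|\tau-\pi|\le0.1$, put

$$D_r(\tau)=A_{\tau-2\pi}(r)-A_\tau(r),\qquad \Theta_r(\tau)=A'_{\tau-2\pi}(r)/A'_\tau(r).$$

Proposition 2.3(c) gives

$$D_r(\tau')-D_r(\tau)\ge c(\tau'-\tau)^2\qquad(\tau<\tau').\tag{3.3}$$

The cosine is even and the maps involved contract, so $D_r(\pi)=o(1)$. Thus $\pm D_r(\pi\pm0.1)\ge c$, and $D_1$ has a unique zero $\tau_*=\pi+o(1)$. This zero is computable by (3.3).

The number $\log\Theta_r(\tau)$ is the sum over $i<N$ of the differences of $\log g'$ between the branches. By Lemma 3.1, the $i$-th term is $O(e^{-c(N-i)})$, so the sum is bounded. For $i\ge N/2$, replacing $(r,\tau)$ by $(1,\tau_*)$ changes the $i$-th term by $O(e^{-cN}+|\tau-\tau_*|^{1/4})$, by contraction and Lemma 3.1. Let $\theta$ be a rational within $e^{-N}$ of $\Theta_1(\tau_*)$. Then

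$$\Theta_r(\tau)=\theta+O\big(e^{-cN}+N|\tau-\tau_*|^{1/4}\big).\tag{3.4}$$

By (2.2), the function $D_r(\tau)-\omega A_\tau'(r)$ changes sign. Bisection gives $\tau_0$ with

$$|D_r(\tau_0)-\omega\alpha|\le\alpha^2,\qquad \alpha=A'_{\tau_0}(r).$$

Again by (2.2), $|D_1(\tau_0)|\le e^{-cN}$. Hence (3.3) and (3.4) give $|\tau_0-\tau_*|\le e^{-cN}$ and $\Theta_r(\tau_0)=\theta+O(e^{-cN})$.

Apply Lemma 3.2 to $\tau_0$, $y=A_{\tau_0}(r)$ and $Z=\Gamma/\alpha$. It returns a gate with $|\tau-\tau_0|\le C\alpha^4$. By Lemma 3.1, replacing $\tau_0$ by $\tau$ changes each map $A_{\tau_0-2\pi b}$ by $O(\alpha^2)$. With (2.2), we obtain

$$A_{\tau-2\pi b}(r+\xi)=y+\alpha\big(\theta^b\xi+b\omega+O(\xi^2+e^{-cN})\big).$$

The constant $c$ here does not depend on $\Gamma$. Choose $c_0$ so that $\delta^2$ dominates both this $e^{-cN}$ and $0.7^N$. Substituting into (3.1) gives (3.2) with $\mu=\alpha H_L'(y)$. The bounds at intermediate times follow from contraction before time $N$, and from (3.1) afterwards. ∎

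We now encode Subset Sum in these affine maps. Using the gates in pairs removes the need for $\theta=1$.

**Lemma 3.4.** *Let $T\ge1$ be an integer with $1/T\le\theta\le T$. Put $S=\sum_{j=0}^ma_j$ and $R=8T^3S$. For $j=1,\dots,m$, set*

$$\omega_{2j-1}=\theta^j(R^j+a_j),\qquad\omega_{2j}=\theta^jR^j,\qquad\text{and let}\quad \xi^*=\theta^m\Big(a_0+\sum_{j=1}^mR^j\Big).$$

*For bits $b_1,\dots,b_{2m}$, define $\xi_0=0$ and $\xi_j=\theta^{b_j}\xi_{j-1}+b_j\omega_j$. If the instance is solvable, some bits give $\xi_{2m}=\xi^*$. Otherwise all bits give $|\xi_{2m}-\xi^*|\ge\theta^m$.*

*Proof.* Let $\zeta_j=\theta^{-j}\xi_{2j}$. According to the pair $(b_{2j-1},b_{2j})$,

$$\zeta_j=\begin{cases}\zeta_{j-1}+R^j+a_j,&(1,0),\\ \zeta_{j-1}+R^j,&(0,1),\\ \zeta_{j-1}/\theta,&(0,0),\\ \theta(\zeta_{j-1}+R^j+a_j)+R^j,&(1,1).\end{cases}$$

If only the first two cases occur, then $\zeta_m-\theta^{-m}\xi^*$ is a subset sum minus $a_0$, and every subset arises in this way.

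Otherwise let $j$ be the last index at which another case occurs. By induction, $0\le\zeta_i\le4TR^i$ for all $i$. Hence $|\zeta_j-R^j|\ge R^j/T-4T^2R^{j-1}$, and

$$|\zeta_m-\theta^{-m}\xi^*|\ge R^{j-1}\big(R/T-4T^2-2-S\big)\ge1.\qquad∎$$

**A procedure to choose the observations.** Let $\ell$ be the bit length of the instance, and take $N\ge\ell^3$ larger than a suitable constant. Let $W$ denote any factor bounded by $e^{CN^{2/3}}$. The numbers $C^m$, $\theta^{\pm m}$, $\omega_j$, $\xi_j$ and $\xi^*$ are of this size, and $W\delta\le e^{-cN}$.

We construct blocks $j=0,\dots,2m+2$ in order. Block $j$ has a length $n_j$, two branches, a center $r_j$ and a vector $w_j$. Its two *reference orbits* start at $(t_{b,0},r_j,w_j)$ for $b=0,1$. A *rest* is a block of length $N$ in which both branches have angle identically $0$. A gate has length $N+L$.

1. Let $(r_0,w_0)$ be the result of $N$ steps at angle $0$ from $(1,0)$. In general, $(r_{j+1},w_{j+1})$ is the endpoint of reference orbit $0$ of block $j$, except for the shift in item 4.
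2. Blocks $0$ and $2m+2$ are rests.
3. Put $\Lambda_0=\delta$. For $1\le j\le2m$, block $j$ is the gate with center $r_j$, offset $\Lambda_{j-1}\omega_j$ and gain $1$. With its factor $\mu_j$, put $\Lambda_j=\mu_j\Lambda_{j-1}$.
4. Add $\Lambda_{2m}\xi^*$ to $r_{2m+1}$, and put $\Delta=\Lambda_{2m}\theta^m/2$. Block $2m+1$ is the gate with this center, offset $0$ and gain $1/(N^2\Delta)$.

These parameters are admissible in Lemma 3.3, since $\delta/W\le\Delta\le W\delta$.

Let $v_i^0,v_i^1\in\mathbb R^d$ be the images under $\chi$ of the reference orbits of block $j$. Its observations are the midpoints

$$\hat v_i=\tfrac12(v_i^0+v_i^1),\qquad0\le i<n_j.$$

Both reference orbits have the same cost on the block, namely $E_j=\frac18\sum_{i<n_j}\|v_i^0-v_i^1\|^2$. Put $E=\sum_jE_j$ and $n_*=\sum_jn_j\le CmN$. The construction takes time polynomial in $N$.

The next lemma shows that an orbit gains nothing by leaving the two branches.

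**Lemma 3.5.** *For every block $j$:*

*(i) $E_j\le7/K^2$.*

*(ii) An orbit of $\varphi$ with cost at most $8/K^2$ on the block lies there in the image of $\chi$. For some $b$ and some $|s|\le5$, its angles are $t_{b,i}+K^{i-n_j}s$ for $0\le i\le n_j$.*

*(iii) Every orbit of $\varphi$ has cost at least $E_j-e^{-cN}$ on the block.*

*Proof.* For a rest, $E_j=0$, and (ii) is proved as below with no branching time. Consider a gate. Lemma 3.1 applies before time $N$. Afterwards the angles coincide, the ordinates differ by at most $W\delta$, and differences in $w$ contract. Thus

$$\|v_i^0-v_i^1\|\le Ce^{-c|i-N|}+e^{-cN}.\tag{3.5}$$

Since $\tau=\pi+o(1)$ and the cosine is even, the two ordinates differ by $o(1)$ at all times. They have modulus at most $1.6$, and $w=o(1)$. So $\|v_i^0-v_i^1\|$ is at most $1.16\cdot2\pi K^{i-N}+o(1)$ for $i<N$, and is $o(1)$ afterwards. Using (3.5) to control the tails, we obtain

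$$E_j\le\frac{(1.16\cdot2\pi)^2}{8(K^2-1)}+o(1)\le\frac7{K^2}.$$

For (ii), put $\hat t_i=0$ for $i<N$ and $\hat t_i=t_{0,i}$ for $i\ge N$. Each observation is within $6/K^2$ of a point $h(\hat t_i,y,0)$ with $|y|\le1.6$. The orbit is within $4/K$ of the observation, hence within $4.1/K$ of that point. That point has radius at least $0.84$. So the orbit lies in $Q_{1.9}$ and has angle $\hat t_i+s_i$ with $|s_i|\le5/K$.

It follows that $|Ks_i-s_{i+1}|<2\pi$. For $i\ne N-1$ this difference is $0$ modulo $2\pi$, so it vanishes. For $i=N-1$ it is $\tau$ modulo $2\pi$, so it equals $\tau$ or $\tau-2\pi$. This proves (ii) with $s=Ks_{n_j-1}$.

For (iii), by (i) we may assume that (ii) applies. Compare the orbit with reference orbit $b$ in the window $|i-N|\le c_1N$, where $c_1$ is a small constant. Because $L\ge cN$, Lemma 3.1 bounds the effect of the different angles by $e^{-cN}$. The different initial ordinate contributes at most $C\,0.7^{(1-c_1)N}\nu^{c_1N}\le e^{-cN}$, and differences in $w$ contract. The two costs in the window therefore agree up to $e^{-cN}$. Outside the window, the reference orbit costs at most $e^{-cN}$ by (3.5). ∎

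**Lemma 3.6.** *If the instance is unsolvable, every orbit has cost at least $E+N^{-5}$ on the $n_*$ observations. If it is solvable, some periodic orbit of period $n_*$ has cost at most $E+e^{-cN}$.*

*Proof.* Say that an orbit *follows* the bits $(b_j)$ if, in each block $j\le2m+1$, its angles are $t_{b_j,i}+O(K^{i-n_j-N})$ for $0\le i\le n_j$.

Consider such an orbit. The first rest brings its ordinate to $r_1+O(\delta^2)$. By Lemma 3.1, each gate acts on the ordinate as $G_{b_j}$, up to $O(K^{-N/2})=O(\delta^2)$. In (3.2), each of the first $2m$ gates multiplies the previous error by at most $C$ and adds $O(W\delta^2)$. By induction, the ordinate after gate $j\le2m$ is $G_0(r_j)+\Lambda_j\xi_j+O(W\delta^2)$. The orbit therefore enters the last gate at

$$r_{2m+1}+\Lambda_{2m}(\xi_{2m}-\xi^*)+O(W\delta^2).\tag{3.6}$$

Suppose the instance is unsolvable and some orbit costs less than $E+N^{-5}$. By Lemma 3.5(iii), its cost on each block is at most $E_j+2N^{-5}\le8/K^2$. So Lemma 3.5(ii) applies to all blocks, and each block starts at an angle $O(K^{-N})$. This angle equals, modulo $2\pi$, the number $s$ of the preceding block. As $|s|\le5$, we get $s=O(K^{-N})$. Hence the orbit follows some bits.

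By Lemma 3.4 and (3.6), it enters the last gate at distance at least $\Delta$ from the center $r=r_{2m+1}$. Formula (3.2) gives

$$\pm\big(G_b(r\pm\Delta)-G_0(r)\big)\ge\mu\Delta\big(\theta^b-O(1/N)\big)\ge cN^{-2}.$$

Since $G_b$ is increasing, the orbit starts the last rest at distance at least $cN^{-2}$ from the observation. That block then costs at least $cN^{-4}>2N^{-5}$, a contradiction.

Now suppose the instance is solvable. Choose bits with $\xi_{2m}=\xi^*$ and $b_{2m+1}=0$, and concatenate their branches periodically. The resulting angles obey $t_{l}=Kt_{l-1}+J_l$ in $\mathbb T$, where $J_l=O(K^{-N})$ at block boundaries and $J_l=0$ elsewhere. Adding $\sum_{l>i}K^{i-l}J_l$ to $t_i$ produces an exact periodic angle sequence. Over one period, the induced continuous self-map of $I\times B$ has a fixed point. This gives a periodic orbit that follows the bits.

This orbit enters block $0$ within $e^{-cN}$ of $(r_0,w_0)$, because it has just completed a rest. It enters the first $2m$ gates within $W\delta$ of their centers, and the last gate within $W\delta^2$. By Lemmas 3.1 and 3.3 and contraction in $w$, it stays within $e^{-cN}$ of the chosen reference orbits throughout. Their total cost is $E$. ∎

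**Theorem 3.7.** *Let $d\ge2$, let Assumptions 2.1 and 2.2 hold, and fix $\beta\in(0,1)$. From a Subset Sum instance one can compute in polynomial time a horizon $n$, rational observations with $O(\log n)$ bits each, and a rational $V$, such that problem (1.1)–(1.2) satisfies*

$$\mathrm{OPT}\le V\ \text{ if the instance is solvable},\qquad \mathrm{OPT}>V+n^{1-\beta}\ \text{ otherwise}.$$

*Thus, for every model in this open set and every $\beta\in(0,1)$, approximating $\mathrm{OPT}$ within $n^{1-\beta}$ is NP-hard.*

*Proof.* We may assume that $1/\beta$ is an integer. Take $N=\ell^3+C$ and repeat the observations $k=(10n_*N^5)^{1/\beta}$ times, so that $n+1=kn_*$. By Lemma 3.6, the optimal value is at most $k(E+N^{-5}/2)$ in the solvable case and at least $k(E+N^{-5})$ otherwise. The gap is at least $5n^{1-\beta}$.

The number $\sqrt{2\,\mathrm{OPT}}$ is the distance from the data to the feasible set. It is therefore $1$-Lipschitz in the data, and it is $O(\sqrt n)$. So rounding the observations to $O(\log n)$ bits changes $\mathrm{OPT}$ by at most $1$. Choose $V$ with $1\le V-k(E+N^{-5}/2)\le2$. The last assertion follows by applying the first with $\beta/2$. ∎

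### 3.2 Generalization and discussion

**Consequences for the proximal ADMM.** Polynomial maps with rational coefficients are dense in $C^3(Q_4)$, so some of them satisfy Assumption 2.2. For any such model, unless $\mathrm P=\mathrm{NP}$, no method with polynomial total work can guarantee an objective value within $n^{1-\beta}$ of $\mathrm{OPT}$. This includes ADMM with any rule for penalties, proximal parameters, initial points and restarts.

The conclusion persists with the background term used in [1], a fixed multiple of $\|v_0-\hat v_0\|^2$. That term is nonnegative and is negligible on the periodic orbit above.

**Small constraint errors.** The construction also has an unconditional consequence. Concatenating the reference orbits with $b=0$ gives a point $\tilde v$ with objective value $E$ and constraint errors at most $e^{-cN}$. Fix an unsolvable instance and let $N\to\infty$, so that $n=n_*-1=O(N)$. Then $\mathrm{OPT}\ge E+N^{-5}$. Hence, for some $c'>0$ and all large $N$,

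$$\inf_vL_\rho(v,\lambda)\le L_\rho(\tilde v,\lambda)<\mathrm{OPT}\qquad\text{whenever all }\rho_j,\ \|\lambda_j\|\le e^{c'n}.$$

For every model in the open set, global exactness of the augmented Lagrangian can thus require exponentially large penalties or multipliers.

**Discretized differential equations.** The experiment in [1] uses the fourth-order Runge–Kutta scheme, with one observation every $M$ steps. Because Theorem 3.7 holds on an open set, it survives such a discretization.

**Corollary 3.8.** *There is a smooth ODE on $\mathbb R^4$, polynomial in the state and $1$-periodic in time, with the following property. For every sufficiently large fixed $M$, the 4DVar problem for its fourth-order Runge–Kutta discretization with step $1/M$, observed every $M$ steps, is NP-hard.*

*Proof.* Write the state as $(z,w)\in\mathbb R^2\times\mathbb R^2$. Let $P$ be a rational polynomial map that is $C^3$-close to the planar version of $\varphi_0$, and let $\alpha>0$ be rational. The four maps sending $(z,w)$ to

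$$(z,\alpha w),\qquad(z,w+P(z)),\qquad(w,-z),\qquad(z,\alpha w)$$

are time-one maps of complete polynomial vector fields. Switch these fields on successively, using computable smooth cutoffs. The resulting period map is $(z,w)\mapsto(P(z)+\alpha w,-\alpha z)$, which satisfies Assumption 2.2 for small $\alpha$.

Runge–Kutta schemes commute with differentiation in the initial value. So the composition of $M$ steps converges to the period map in $C^3(Q_4)$, and Theorem 3.7 applies to it for all large $M$. ∎

## 4 Tractable cases

In this section the $f_i$ are any uniformly computable $M_f$-Lipschitz functions, and the states lie in the stated invariant set. A *fully polynomial scheme* computes an initial state whose orbit costs at most $\mathrm{OPT}+\gamma$, in time polynomial in $n$, $M_f$ and $1/\gamma$.

### 4.1 Interval maps

The following algorithm needs neither hyperbolicity nor shadowing. It is dynamic programming on a version of Hofbauer's diagram [19].

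**Theorem 4.1.** *Let $\varphi:[0,1]\to[0,1]$ be computable, Lipschitz, and monotone between finitely many computable turning points. Then (1.1) has a fully polynomial scheme.*

*Proof.* Let $M_\varphi\ge2$ be a Lipschitz constant. Put $\sigma=\gamma/(6(n+1)M_f)$ and $\eta=\sigma M_\varphi^{-n}/2$. Choose a set $P_0$ of $O(1+1/\sigma)$ rationals, including $0$ and $1$, that cuts $[0,1]$ into closed cells of length at most $\sigma$. Include a point within $\eta/(2M_\varphi)$ of each turning point. Let $\tilde\varphi$ approximate $\varphi$ within $\eta/2$, with values in a fixed dyadic grid in $[0,1]$.

For an interval $J=[a,b]$ inside a cell, let $J^+$ be the interval with endpoints $\tilde\varphi(a)$ and $\tilde\varphi(b)$. Any turning point in $J$ is within $\eta/(2M_\varphi)$ of an endpoint. So $J^+$ and $\varphi(J)$ have Hausdorff distance at most $\eta$.

Build a layered graph whose layer $0$ consists of the cells. The successors of $J$ are the nonempty intersections of $J^+$ with cells. Endpoints in layer $i$ belong to $P_i$, where $P_{i+1}=P_0\cup\tilde\varphi(P_i)$. Since $|P_i|\le(i+1)|P_0|$, the graph has polynomial size. Give an interval in layer $i$ the weight $f_i$ of its left endpoint.

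Every path $J_0,\dots,J_n$ contains points $x_i\in J_i$ with $|x_{i+1}-\varphi(x_i)|\le2\eta$. They can be found backward by bisection. Conversely, from any $x_0$ one can construct such points and such a path forward. In both cases the orbit of $x_0$ stays within $2\eta M_\varphi^n=\sigma$ of the $x_i$. Its cost then differs from the path weight by at most $2(n+1)M_f\sigma=\gamma/3$. A path that is shortest up to $\gamma/3$ gives the required initial state. ∎

Rational polynomial maps are dense among smooth self-maps of the interval, and they satisfy these hypotheses. Unless $\mathrm P=\mathrm{NP}$, no open set of interval maps is hard.

### 4.2 The reference model with $\kappa\le1$

**Proposition 4.2.** *Let $d=2$, $0<\kappa\le1$ and $K\ge2$. Then (1.1) with $\varphi=\varphi_0$ on $Q_2$ has a fully polynomial scheme.*

*Proof.* We use the usual shadowing argument. Suppose $(x_i,y_i)$ obeys (1.3) up to errors $\eta$ in each coordinate. Solving backward from $x_n$ gives exact angles within $\eta$ of the $x_i$. Solving forward from $y_0$ then gives exact ordinates within $2n\eta$ of the $y_i$, because $\psi'\le1$. Conversely, rounding an orbit to a grid of mesh $\eta/(2K+2)$ gives a sequence of this kind. Take $\eta=c\gamma/(n^2M_f)$, and find the cheapest such grid sequence by dynamic programming. ∎

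For $\kappa\le1$ the map has a single expanding direction. Under Assumption 2.1, Lemma 3.2 produces orbit segments with two, while a rest has only one. The reduction alternates between these two behaviors.

## 5 Conclusion

We have shown that least-squares 4DVar is NP-hard for an open set of fixed models in every dimension $d\ge2$, and that this hardness survives time discretization. Hence, unless $\mathrm P=\mathrm{NP}$, the KKT guarantee of [1] cannot be upgraded to an efficient global guarantee, even after excluding a nowhere dense set of models. Chaos alone is not the obstruction, as Section 4 shows.

The theorem concerns worst-case data and specially chosen neighborhoods of models. It does not settle the Lorenz system, or the average case under Gaussian noise. It also remains open whether every robust variation in the number of expanding directions leads to NP-hardness.
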